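# Conditional Density Values Identify the Causal Order at Every Noise Level for Generic Additive Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ren et al. proposed to infer causal direction from the values of conditional densities, without regression. They justified this for smooth invertible scalar mechanisms as the noise vanishes. We show when density values suffice at every noise level. If $Y=f(X)+N$ with independent scalar noise, the value $p(Y|X)$ is independent of $X$. We prove that $p(X|Y)$ is never independent of $Y$ when the noise log-density is a polynomial of degree at least four. This holds for every cause with a density, in any dimension, and every measurable $f$ with $f(X)$ nonconstant. It also holds for a Baire-generic noise density, again with no exceptional cause or mechanism. For Gaussian noise we determine the exceptions exactly. The resulting score recovers a causal order of an additive noise graph with vector-valued nodes, provided every parent matters and the noise coordinates are independent with positive densities of these non-Gaussian kinds. The score is Lipschitz in total variation, so any $L^1$-consistent density estimator makes the recovery consistent.**

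## I. Introduction

Causal discovery from observational data needs an asymmetry between cause and effect. The established asymmetries use the geometry of the variables, through regression residuals [11, 17, 20, 21], regression errors [2], or derivatives of the log-density [14, 19]. Ren, Yin, Sun and Li [18] suggested using only the numbers that a density estimator outputs. Their score, EVCD, is the expected variance of the conditional density values. Its guarantee is a non-strict inequality in the limit of zero noise. It requires two scalar variables, a smooth monotone mechanism, and an uncorrelatedness postulate involving the slope of the mechanism.

This leaves their underlying question open: do density values determine the causal structure at a fixed noise level? Related methods measure how the entropy or complexity of a conditional distribution changes with the conditioning value [10, 13]. In an additive noise model, the conditional entropy is plainly constant in the causal direction. The difficulty is to prove that it must vary in the other direction. Mitrovic et al. [13] adopt the corresponding statement about complexity as a postulate.

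This paper makes three contributions.

- We prove that the anticausal density value always depends on the effect when the additive noise is non-Gaussian with polynomial log-density, or is generic in the sense of Baire. The cause needs only a density, and the mechanism needs only to be measurable and nonconstant. For Gaussian noise we find all exceptions.
- We extend the criterion to directed acyclic graphs (DAGs) with vector-valued nodes and independent noise coordinates. The multivariate setting was left as future work in [18].
- We measure the dependence by a score that is Lipschitz in the joint density. In the models above, this gives consistency with no further smoothness or moment condition.

## II. Preliminaries

### A. Density Values

Let $(A,B)$ have a joint density with respect to a product of $\sigma$-finite measures. We use Lebesgue measure on Euclidean spaces unless stated otherwise. The *conditional density value* is the random variable $p(B|A)$, which is almost surely positive and finite.

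For $t>0$ and complex $\beta$ we write $t^\beta=e^{\beta\log t}$, and we set $0^\beta=0$. An *exponential-polynomial density* of degree $k$ is a density $e^{-P}$ on $\mathbb R$, where $P$ is a real polynomial of even degree $k\ge2$ with positive leading coefficient. Degree two gives the Gaussians. Higher degrees include skewed and multimodal laws.

### B. Bivariate Causal Discovery

A score-based method evaluates both directions and chooses the one with the smaller score. The score of [18] for $A\to B$ is $\mathbb E[\mathrm{Vcd}[B|A]]$, where

$$\mathrm{Vcd}[B|a]=\int p(b|a)^3\,db-\Big(\int p(b|a)^2\,db\Big)^2. \tag{1}$$

It measures the spread of the density values within each conditional distribution. We instead measure how their law changes from one conditional distribution to another.

## III. Proposed Method

**Definition 1:** For real $\tau$, let

$$\psi_\tau(a):=\mathbb E\big[p(B|a)^{i\tau}\,\big|\,A=a\big]=\int p(b|a)^{1+i\tau}\,db .$$

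**Definition 2:** With $\gamma$ the standard normal law, the score of the direction $A\to B$ is

$$V(B|A):=\int \mathbb E\big|\psi_\tau(A)-\mathbb E\psi_\tau(A)\big|^2\,\gamma(d\tau). \tag{2}$$

This is a kernel dependence measure of the type studied in [6], applied to $\log p(B|A)$ and $A$. Since $\psi_\tau$ is a conditional characteristic function, $0\le V\le1$, and

$$V(B|A)=0\iff p(B|A)\text{ is independent of }A.$$

The score is unchanged by any bimeasurable bijection of $A$. It is also unchanged by an invertible affine or volume-preserving map of $B$. The data therefore need no normalization.

### A. Assumptions

We first consider the model

$$Y=f(X)+N \tag{3}$$

under the following assumptions.

1) $X$ takes values in a measurable space and has a density $p_X$ with respect to a $\sigma$-finite measure $\lambda$.
2) $f$ is real-valued and measurable, and $U:=f(X)$ is not almost surely constant.
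3) $N$ is independent of $X$ and has a Lebesgue density $q$.

### B. Theory

All results of this section are proved in the Appendix. The first lemma turns a failure of the criterion into a convolution equation.

**Lemma 1:** Under assumptions 1)–3), $V(Y|X)=0$. Let $\mu$ be the law of $U$. If also $V(X|Y)=0$, then there are a real $\tau\ne0$, a complex $c\ne0$, and a complex measure $\nu$ with $|\nu|\le\mu$ such that

$$\nu*q^{1+i\tau}=c\,(\mu*q)^{1+i\tau}\quad\text{a.e.} \tag{4}$$

**Definition 3:** A density $q$ is *rigid* if every nonzero finite positive measure $\mu$ that satisfies (4), for some such $\tau,c,\nu$, is concentrated at one point.

Rigidity is preserved by rescaling $q$, so it does not depend on the noise level. Two further lemmas establish it for a large class.

**Lemma 2:** Let $q$ be exponential-polynomial of degree $k$, and let $\mu$ be a nonzero finite positive measure satisfying (4) as above. Then $\mu*q=e^{-R}$ for a real polynomial $R$ of degree at most $k$.

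**Lemma 3:** Let $q$ be exponential-polynomial of degree $k\ge4$, and let $\mu$ be a finite positive measure. If $\mu*q=e^{-R}$ for a real polynomial $R$, then $\mu$ is concentrated at one point.

**Theorem 1:** Let assumptions 1)–3) hold with $q$ exponential-polynomial of degree $k$.

(a) If $k\ge4$, then $q$ is rigid and $V(X|Y)>V(Y|X)=0$.

(b) If $k=2$, then $V(X|Y)=0$ if and only if $U$ is Gaussian and $p_X(X)/p_U(U)$ is independent of $U$. When $X$ is scalar with a positive continuous Lebesgue density and $f$ is $C^1$, this means exactly that $X$ is Gaussian and $f$ is affine.

(c) Suppose $\mathbb E|\log p_X(X)|<\infty$. Then the entropy $-\int p(x|y)\log p(x|y)\,\lambda(dx)$ is a nonconstant continuous function of $y$, unless both $N$ and $U$ are Gaussian.

Part (a) extends to generic noise.

**Theorem 2:** In the space of probability densities on $\mathbb R$ with the $L^1$ metric, those that are rigid and a.e. positive contain a dense $G_\delta$ set. For each rigid $q$ the following hold.

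(a) For every $\alpha>0$ and every cause and mechanism satisfying 1)–2), the effect $Y=f(X)+\alpha N$ has $V(X|Y)>V(Y|X)=0$.

(b) For every $M>0$ there is $\Delta(q,M)>0$ such that $V(X|Y)\ge\Delta(q,M)$ in every model (3) satisfying 1)–3) and

$$\operatorname{Var}U\ge 1/M,\qquad \mathbb E(U-\mathbb EU)^4\le M,\qquad \operatorname{Var}\log p_X(X)\le M.$$

The noise is chosen first in Theorem 2. After that, no choice of cause, mechanism or noise level defeats the criterion. The measure $\lambda$ is arbitrary too, which has the following consequence.

**Corollary 1:** Let 1)–3) hold with $q$ rigid. There is no backward model $X=T_Y(N')$ in which $N'$ is independent of $Y$, $N'$ has a density with respect to a $\sigma$-finite measure $\lambda'$, and the maps $T_y$ are bijections, jointly measurable together with their inverses, that all carry $\lambda'$ to the same measure.

This excludes backward additive models, backward post-nonlinear models, and backward conditional volume-preserving flows [8] of any depth.

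### C. Density-based Causal Discovery Algorithm

Consider a DAG with nodes $X_j\in\mathbb R^{m_j}$, $1\le j\le d$. Each root has a Lebesgue density. Every other node satisfies

$$X_c=f_c(X_{\mathrm{pa}(c)})+N_c, \tag{5}$$

where $f_c$ is measurable and each coordinate of $N_c$ has a positive density. The roots and all noise coordinates are independent. We assume that each edge $j\to c$ satisfies one of two conditions.

- **(E1)** Some coordinate of $N_c$ has a rigid density, and the matching coordinate of $f_c(X_{\mathrm{pa}(c)})$ is not almost surely a function of the parents other than $j$.
- **(E2)** $X_j$ is scalar and some coordinate of $N_c$ is Gaussian. The matching coordinate of $f_c$ is $C^1$ in $x_j$, and is not affine in $x_j$ for some value of the other parents. All mechanisms in the model are continuous, and all root and noise densities are positive and continuous.

If all noise coordinates are rigid, (E1) says only that every parent matters. Call a set of nodes *ancestral* if it contains the parents of its members.

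**Theorem 3:** In this model, let $K$ be ancestral and $j\in K$. Then $V(X_j|X_{K\setminus j})=0$ if and only if $j$ has no child in $K$.

We can therefore remove sinks one at a time, as in [17, 19].

> **Algorithm 1** Causal Ordering from Density Values
>
> **Input:** an estimated joint probability density $\hat p$, such as a trained flow
> **Output:** an ordering of the nodes
>
> $K\leftarrow\{1,\dots,d\}$;
> **while** $K\neq\emptyset$ **do**
>   compute $V(X_j|X_{K\setminus j})$ under $\hat p$ for each $j\in K$;
>   remove from $K$ a node with the smallest score;
> **end while**
> **return** the nodes in reverse order of removal.

**Theorem 4:** For any two joint densities $p,p'$ of $(A,B)$,

$$|V_p(B|A)-V_{p'}(B|A)|\le9\,\|p-p'\|_1. \tag{6}$$

Consequently, for each model of Theorem 3, with density $p$, there is $\Delta>0$ such that Algorithm 1 returns a causal order whenever $\|\hat p-p\|_1<\Delta/18$.

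Devroye [7] proved that a kernel estimate on $\mathbb R^D$ from $n$ i.i.d. samples, with a probability kernel and bandwidth satisfying $h\to0$ and $nh^D\to\infty$, converges almost surely in $L^1$ for every density. With this estimate, Algorithm 1 is almost surely correct for all large $n$. The same is true if the samples come from any density at $L^1$ distance less than $\Delta/18$ from $p$.

### D. General Remarks

The closest criteria are those of [10, 13, 18]. Theorem 1(c) proves, for its noise class, the Shannon-entropy analogue of the postulate in [13]. The recent regression-free criterion of [4] has guarantees for non-injective mechanisms at small noise, and conditional guarantees for bounded smooth monotone models. Theorem 2 restricts neither the noise level nor the shape of the mechanism.

The identifiability theorems of [11, 17, 21] treat smooth scalar models and exclude backward additive or post-nonlinear representations. They do not imply our results. Independence of $p(X|Y)$ from $Y$ allows the backward conditionals to be arbitrary rearrangements of one another, and supplies no residual to differentiate. The sink criteria of [14, 19] need derivatives of the log-density, which $L^1$ error does not control. The consistency theorems of [12, 15] need regularity conditions that (6) avoids.

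Lemma 2 ends with the zero-free entire function argument of Cramér [3]. Complex zeros are also used in [22] to characterize Gaussian inputs of a Gaussian channel. Here the zeros are removed by the non-real exponent in (4). The saddle-point analysis in Lemma 3 is classical in kind [1, 5], but we do not know an earlier statement of that lemma.

The results have limits. Unlike [18], we require noise independent of the cause. Theorem 2 does not decide whether a particular density outside the exponential-polynomial class is rigid. The margins $\Delta$ are not explicit, and we make no claim about the cost of the integrals in Algorithm 1.

## IV. Examples

We report no experiments. Three exact examples mark the scope of the theory.

### A. Bounded Noise and Monotone Mechanisms

Let $X$ have a density on $[0,1]$, let $f$ be continuous and strictly increasing, and let $N$ be bounded and satisfy 3). This covers the model of [18] with independent noise. We claim that $V(X|Y)>0$ at every noise level.

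Let $x_+$ and $n_+$ be the upper ends of the supports of $X$ and $N$. The event $Y>f(x_+)+n_+-\delta$ has positive probability. On it, $X$ lies in an interval of length $\ell(\delta)$, which tends to zero with $\delta$. Hence $\mathbb P(p(X|Y)\le t\mid Y)\le t\,\ell(\delta)$ on this event. Independence would give $\mathbb P(p(X|Y)\le t)=0$ for every $t$, which is impossible.

### B. Some Condition on the Noise Is Needed

Let $X$ be uniform on $[0,2]$, let $N$ be uniform on $[0,1]$, and let $f(x)=10\cdot\mathbf 1\{x>1\}$. Both conditional density values equal one, so both scores vanish.

### C. Finitely Many Moments Do Not Suffice

One might hope to test only whether (1) is constant in the conditioning value. This fails even for Gaussian noise and a non-Gaussian signal, as does the same test with any finite list of integer moments.

Fix $J\ge3$ and a small $\varepsilon>0$. For $1\le j\le J$, write $(1+\varepsilon\cos y)^j=\sum_r a_{jr}e^{iry}$ and set

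$$T_j(u)=\sum_r a_{jr}e^{r^2/j}e^{2iru}.$$

Each $T_j$ is real and equals $1+O(\varepsilon)$ uniformly. The Vandermonde system

$$\sum_{r=1}^J r^j\ell_r(u)=T_j(u)\sum_{r=1}^Jr^j,\qquad 1\le j\le J,$$

therefore has a solution $\ell_r(u)=1+O(\varepsilon)>0$. Let $h(u,\cdot)$ take the values $1,\dots,J$ on consecutive intervals of lengths $\ell_1(u),\dots,\ell_J(u)$ starting at zero, and vanish elsewhere.

Give $X=(U,W)$ a density proportional to $e^{-u^2/2}h(u,w)$, and let $Y=U+N$ with standard normal noise. A Gaussian integral gives

$$\int p(x,y)^j\,dx\ \propto\int e^{-ju^2/2-j(y-u)^2/2}\,T_j(u)\,du\ \propto\ \big(e^{-y^2/4}(1+\varepsilon\cos y)\big)^j .$$

Thus $\int p(x|y)^j\,dx$ is constant in $y$ for all $j\le J$, and so is $\mathrm{Vcd}[X|y]$. Yet $Y$, and hence $U$, is not Gaussian, so $V(X|Y)>0$ by Theorem 1(b).

## V. Conclusion

For non-Gaussian exponential-polynomial noise and for generic noise, conditional density values identify the direction of an additive noise model at every noise level. They also identify a causal order of a DAG under the conditions of Section III-C, and the answer is stable in total variation. It remains open to characterize the rigid densities and to treat vector noise with dependent coordinates.

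## Appendix I. Proofs of Lemmas 1–3

### A. Proof of Lemma 1

The value $p(Y|X)=q(N)$ is independent of $X$, so $V(Y|X)=0$.

For the other direction, define $\nu_\tau(F)=\mathbb E[p_X(X)^{i\tau}\mathbf 1\{U\in F\}]$. Then $|\nu_\tau|\le\mu$. Since $p_Y=\mu*q$, Bayes' rule gives

$$\psi_\tau(y)=\frac{(\nu_\tau*q^{1+i\tau})(y)}{(\mu*q)(y)^{1+i\tau}}.$$

If $V(X|Y)=0$, then for a.e. $\tau$ this equals $c=\mathbb E\,p(X|Y)^{i\tau}$ a.e. on $\{p_Y>0\}$. For small $\tau$ we have $c\ne0$. Both sides of (4) vanish on $\{p_Y=0\}$. □

### B. Proof of Lemma 2

Write $q=e^{-P}$ and $\beta=1+i\tau$. Expanding $P(x+it)$ and applying Young's inequality gives constants $c_0,C>0$ such that, for real $x,t$,

$$\min\{\operatorname{Re}P(x+it),\ \operatorname{Re}(\beta P(x+it))\}\ge c_0x^k-C(1+|t|^k). \tag{7}$$

Hence

$$L(z)=\int e^{-P(z-u)}\mu(du),\qquad G(z)=\int e^{-\beta P(z-u)}\nu(du)$$

are entire functions of order at most $k$. On the real line, $L>0$ and $G=cL^\beta$. So $G\not\equiv0$, and $G'/G=\beta L'/L$ as meromorphic functions on $\mathbb C$.

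At a zero of $L$ of multiplicity $r\ge1$, the right side has the non-real residue $\beta r$. Every residue of $G'/G$ is an integer. Therefore $L$ has no zeros.

By Hadamard's factorization theorem, $L=e^{-R}$ with $\deg R\le k$. We can take $R$ real because $L>0$ on $\mathbb R$. □

### C. Proof of Lemma 3

Write $q=e^{-P}$ and $\Phi_P(\xi)=\int e^{\xi x-P(x)}dx$. Since $e^{-R}$ is integrable, $R$ has even degree $k'\ge2$ and positive leading coefficient.

For real $\xi$, Tonelli's theorem gives

$$\Phi_R(\xi)=\Phi_P(\xi)\int e^{\xi u}\mu(du). \tag{8}$$

The last integral is thus finite for all real $\xi$. It is therefore entire, and (8) holds on $\mathbb C$. In particular, every zero of $\Phi_P$ is a zero of $\Phi_R$. We show that this forces $R$ to be a translate of $P$ plus a constant.

*Step 1: asymptotics near the imaginary axis.* Let $P(x)=ax^k/k+\cdots$. We work in a sector $\Sigma=\{|\arg\xi-\pi/2|<\eta,\ |\xi|>r_0\}$ with $\eta$ small and $r_0$ large. Using principal roots, put

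$$s=\xi^{1/(k-1)},\qquad \rho=\Big(\frac{\xi}{ia}\Big)^{1/(k-1)},\qquad \theta=\frac{\pi}{2(k-1)},\qquad \omega=-e^{-2i\theta}.$$

If $k-1=2r+1$, then $\omega=e^{2\pi ir/(2r+1)}$. So $\omega$ is a primitive $(k-1)$-th root of unity.

The substitution $x=\rho v$ gives $\xi x-P(x)=a\rho^k\phi(v,1/\rho)$, where $\phi$ is a polynomial and $\phi(v,0)=iv-v^k/k$. By Cauchy's theorem we may integrate along the line $\operatorname{Im}v=\sin\theta$.

On this line $\operatorname{Re}(iv)$ is constant. The critical points of $\operatorname{Re}v^k$ have arguments $(2j+1)\theta$ for $0\le j\le k-2$, and the critical values are

$$-(-1)^j\,\frac{\sin^k\theta}{\sin^{k-1}((2j+1)\theta)}.$$

Hence $\operatorname{Re}\phi(v,0)$ attains its maximum on the line exactly at $v_+=e^{i\theta}$ and $v_-=\omega v_+$. Both points satisfy $v^{k-1}=i$, so they are simple saddles. The second derivative of $\operatorname{Re}\phi(v,0)$ along the line equals $-(k-1)\sin\theta<0$ at each.

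Split the line at $i\sin\theta$. This gives $\Phi_P=I_++I_-$, with $I_\pm$ holomorphic on $\Sigma$ and one dominant saddle in each part. For small $\eta$ and large $r_0$, the contribution from outside a fixed neighborhood of that saddle is uniformly exponentially smaller. The saddle-point method with a parameter [9, 16] therefore gives full asymptotic expansions, uniform on $\Sigma$:

$$I_\pm\sim e^{\xi x-P(x)}\Big(\frac{2\pi}{P''(x)}\Big)^{1/2}\big(1+W_1(x)+W_2(x)+\cdots\big). \tag{9}$$

Here $x$ is the corresponding solution of $P'(x)=\xi$. The $W_j$ are rational functions determined by $P$, with $W_j(x)=O(x^{-jk})$ and

$$W_1=\frac{5(P''')^2}{24(P'')^3}-\frac{P''''}{8(P'')^2}. \tag{10}$$

Let $x_P(s)$ be the unique Laurent series at infinity that solves $P'(x)=s^{k-1}$ and whose leading term is a positive multiple of $s$. Its coefficients are real. The two saddles are $x_P(s)$ and $x_P(\omega s)$. Define

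$$P^*(s)=\xi x_P-P(x_P),\qquad B(s)=\log\frac{P''(x_P)}{\kappa s^{k-2}}=O(s^{-1}),$$

where $\kappa$ makes the ratio tend to one. Taking logarithms in (9), we obtain a formal Laurent series

$$F_P(s)=P^*(s)-\tfrac12B(s)+W_1(x_P)+O(s^{-2k}) \tag{11}$$

such that the holomorphic function $\Theta_P:=(\log I_+-\log I_-)/(2\pi i)-\tfrac12$ satisfies

$$2\pi i\,\Theta_P(\xi)\sim \text{const}+F_P(s)-F_P(\omega s). \tag{12}$$

In $\Sigma$, we have $\Phi_P=0$ exactly when $\Theta_P\in\mathbb Z$. Moreover, $\phi(v_+,0)-\phi(v_-,0)=2i(1-1/k)\cos\theta$, so

$$\Theta_P(\xi)=(A_P+o(1))\,(\xi/i)^{k/(k-1)},\qquad A_P>0. \tag{13}$$

*Step 2: matching the zeros.* Apply Rouché's theorem to (13) in the variable $w=A_P(\xi/i)^{k/(k-1)}$. For large $t$ in a narrow sector about the positive axis, it gives a holomorphic solution $\xi(t)$ of $\Theta_P(\xi(t))=t$, with $w/t\to1$. Thus $\xi(j)$ is a zero of $\Phi_P$, and of $\Phi_R$, for every large integer $j$.

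If $k'=2$, then $\Phi_R$ has no zeros. So $k'\ge4$, and Step 1 applies to $R$ after shrinking $\Sigma$. The function $T(t)=\Theta_R(\xi(t))$ takes integer values at large integers, and

$$T(t)=(A+o(1))\,t^\sigma,\qquad A>0,\qquad 0<\sigma=\frac{k'(k-1)}{k(k'-1)}<2.$$

Cauchy's estimate gives $T''(t)\to0$ along the positive axis. The second differences of $T(j)$ are then integers tending to zero, so they eventually vanish. Hence $T(j)=mj+m_0$ for large $j$, with integers $m,m_0$. It follows that $\sigma=1$, $k'=k$ and $m\ge1$.

Now $\Theta_R-m\Theta_P$ is constant along the sequence $\xi(j)\to\infty$. Every nonconstant term of its expansion must therefore vanish. By (12), the series

$$D:=F_R-mF_P$$

satisfies $D(s)=D(\omega s)$. Since $\omega$ is primitive, **$D$ contains only integer powers of $\xi=s^{k-1}$.**

*Step 3: the leading terms.* We have $D=O(s^k)$ and $2(k-1)>k$. So (11) gives

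$$R^*-mP^*=b\xi+b_0+O(s^{-1})$$

with real constants $b,b_0$. Differentiating in $\xi$, and using $dP^*/d\xi=x_P$, yields $x_R=mx_P+b+O(s^{-k})$. Therefore

$$P'(x_P)=\xi=R'(x_R)=R'(mx_P+b)+O(s^{-2}).$$

A polynomial in $x_P$ that tends to zero at infinity is zero. Thus $R'(mx+b)=P'(x)$ identically, which gives

$$R(mx+b)=mP(x)+\text{const},\qquad x_R=mx_P+b. \tag{14}$$

By (14), $R$ has the same series $B$ as $P$, and its term (10) is $W_1(x_P)/m$. Consequently

$$D=b\xi+b_0+\frac{m-1}{2}\Big(B-2\Big(1+\frac1m\Big)W_1(x_P)\Big)+O(s^{-2k}). \tag{15}$$

*Step 4: $m=1$.* Suppose $m>1$. Since $D$ contains only powers of $\xi$ and $W_1(x_P)=O(s^{-k})$, equation (15) forces $B=O(s^{1-k})$.

Translate $P$ so that $P'$ has no $x^{k-2}$ term. This changes neither $B$ nor $W_1(x_P)$. If $P'(x)=ax^{k-1}(1+a_1x^{-j}+\cdots)$ with $a_1\ne0$ and $2\le j\le k-2$, then

$$B=\log P''(x_P)-\frac{k-2}{k-1}\log P'(x_P)+\text{const}=\frac{a_1(1-j)}{k-1}\,x_P^{-j}+\cdots,$$

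which is not $O(s^{1-k})$. Hence $P'(x)=ax^{k-1}+a_0$. In this case

$$B=\frac{k-2}{k-1}\log\Big(1-\frac{a_0}{\xi}\Big),\qquad W_1(x)=\frac{(k-2)(2k-1)}{24a(k-1)}\,x^{-k}.$$

So $B$ contains only powers of $\xi$, while $W_1(x_P)$ has a nonzero $s^{-k}$ term. Since $k-1$ does not divide $k$, equation (15) contradicts Step 2.

Therefore $m=1$. By (14) and (8), $\int e^{\xi u}\mu(du)$ is a constant multiple of $e^{b\xi}$. So $\mu$ is concentrated at $b$. □

## Appendix II. Proofs of Theorems 1–4 and Corollary 1

### A. Proof of Theorem 1

(a) Lemmas 2 and 3 show that $q$ is rigid. Lemma 1 and assumption 2) then give the inequality.

(b) If $V(X|Y)=0$, Lemmas 1 and 2 show that $Y$ is Gaussian. Dividing characteristic functions shows that $U$ is Gaussian. It is nondegenerate by assumption 2).

Now let $U$ be Gaussian, and put $J=p_X(X)/p_U(U)$. The density of $U$ given $Y=y$ is $g(u-ay-b)$, where $g$ is a centered Gaussian density and $a>0$. Hence $p(X|Y)=J\,g(U-aY-b)$, and

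$$\psi_\tau(y)=\int r_\tau(u)\,g(u-ay-b)^{1+i\tau}du,\qquad r_\tau(u)=\mathbb E[J^{i\tau}|U=u].$$

The Fourier transform of $g^{1+i\tau}$ has no zeros. By Wiener's theorem, convolution with $g^{1+i\tau}$ is injective on $L^\infty$, and it maps constants onto constants. So $\psi_\tau$ is constant exactly when $r_\tau$ is a.e. constant. This holds for a.e. $\tau$ exactly when $J$ is independent of $U$.

In the scalar $C^1$ case, suppose these conditions hold. If $f'(x_0)=0$, then $U$ puts mass of order at least $\varepsilon$ in an interval of length $o(\varepsilon)$, which is impossible for a Gaussian. So $f'$ never vanishes, and $J=|f'(X)|$ is a function of $U$. Being also independent of $U$, it is constant. Thus $f$ is affine and $X$ is Gaussian. The converse is immediate.

(c) With $L$ as in the proof of Lemma 2, the entropy equals $\log L(y)+H(y)/L(y)$, where

$$H(z)=\mathbb E\big[(P(z-U)-\log p_X(X))\,e^{-P(z-U)}\big].$$

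By (7) and the moment assumption, $H$ is entire. If the entropy is constant, then $L'/L=-(H/L)'$ on $\mathbb C$. The derivative of a meromorphic function has zero residues, so $L$ has no zeros.

As before, $L=e^{-R}$ with $\deg R\le k$. For $k\ge4$, Lemma 3 contradicts assumption 2). For $k=2$, it follows that $U$ is Gaussian. □

### B. A Continuity Estimate

For a probability density $m$ and a complex function $G$ with $|G|\le m$, let

$$V_\tau(m,G)=\int\frac{|G|^2}{m}-\Big|\int G\,m^{-i\tau}\Big|^2,$$

with integrands zero where $m=0$. This is the variance of $G/m^{1+i\tau}$ under $m$.

Consider the two integrands on the convex cone $\{|G|\le m\}\subset\mathbb C\times\mathbb R$. The derivatives of $|G|^2/m$ in $G$ and $m$ have norms at most $2$ and $1$. Those of $Gm^{-i\tau}$ have norms at most $1$ and $|\tau|$. Since $|\int Gm^{-i\tau}|\le1$,

$$|V_\tau(m,G)-V_\tau(m',G')|\le4\|G-G'\|_1+(1+2|\tau|)\|m-m'\|_1. \tag{16}$$

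We also use the elementary bound

$$|t^{1+i\tau}-t'^{\,1+i\tau}|\le\sqrt{1+\tau^2}\,|t-t'|\qquad(t,t'\ge0). \tag{17}$$

### C. Proof of Theorem 2

*Exponential-polynomial densities of degree at least four are dense.* Any density can be approximated in $L^1$ by a function that is positive and continuous on some $[-r,r]$ and zero outside. Approximate its negative logarithm uniformly on $[-r,r]$ by a polynomial $P_0$. As the even integer $k$ grows, $e^{-P_0(x)-(x/r)^k}$ converges in $L^1$ to $e^{-P_0}\mathbf 1_{[-r,r]}$, by dominated convergence. Normalizing proves the claim.

*The non-rigid densities form a countable union of closed sets.* Let $\mathcal F_j$ consist of the densities $q$ for which (4) has a solution with

$$|\tau|,|c|\in[1/j,j],\qquad|\nu|\le\mu,\qquad\mu(\mathbb R)\le1,$$

$$\iint|u-u'|\,e^{-|u|-|u'|}\,\mu(du)\mu(du')\ge1/j.$$

Multiplying $\mu$ and $\nu$ by the same positive number changes only the phase of $c$. So $\bigcup_j\mathcal F_j$ is exactly the set of non-rigid densities.

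Let $q_n\in\mathcal F_j$ converge to $q$ in $L^1$. Along a subsequence, $\tau_n\to\tau$ and $c_n\to c$, while $\mu_n\to\mu$ and $\nu_n\to\nu$ in the weak-$*$ topology of $C_0(\mathbb R)^*$. All the displayed constraints pass to the limit. For the last one, this is because its integrand lies in $C_0(\mathbb R^2)$.

For $g\in L^1$, we have $\mu_n*g\to\mu*g$ and $\nu_n*g\to\nu*g$ locally in $L^1$. For continuous compactly supported $g$ this follows from bounded convergence, and the general case follows by approximation. Also $q_n^{1+i\tau_n}\to q^{1+i\tau}$ in $L^1$, by (17) and dominated convergence. Using (17) once more on the right side, both sides of (4) converge locally in $L^1$. Hence $q\in\mathcal F_j$.

*Genericity.* The set $\mathcal Z_j$ of densities that vanish on a subset of $[-j,j]$ of measure at least $1/j$ is closed as well. Indeed, along an a.e. convergent subsequence, the limit vanishes a.e. on the limit superior of the zero sets.

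By Theorem 1(a), every $\mathcal F_j$ and $\mathcal Z_j$ misses the dense class above. These closed sets are therefore nowhere dense. Their common complement is a dense $G_\delta$ set of rigid, a.e. positive densities.

(a) This follows from Lemma 1, since rigidity is preserved by rescaling.

(b) For any law $\pi$ of a real pair $(U,S)$, define

$$m(y)=\mathbb E\,q(y-U),\qquad G_\tau(y)=\mathbb E\big[e^{i\tau S}q(y-U)^{1+i\tau}\big],$$

and let $V(\pi)=\int V_\tau(m,G_\tau)\,\gamma(d\tau)$. When $S=\log p_X(X)$, this equals $V(X|Y)$. Adding constants to $U$ or $S$ does not change it.

If $\pi_n\to\pi$ weakly, couple the pairs so that they converge almost surely. Translation is continuous in $L^1$, so $m$ and $G_\tau$ converge in $L^1$. By (16) and bounded convergence, $V$ is weakly continuous.

If $V(\pi)=0$, then (4) holds for a.e. $\tau$ with $c=\int G_\tau m^{-i\tau}$. This constant tends to one as $\tau\to0$, so rigidity makes $U$ constant. Hence $V$ is positive on the weakly compact set

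$$\{\pi:\ \mathbb EU=\mathbb ES=0,\ \ \mathbb EU^2\ge1/M,\ \ \mathbb EU^4\le M,\ \ \mathbb ES^2\le M\}.$$

It is therefore bounded below on this set by a positive constant. □

### D. Proof of Corollary 1

Take the common image of $\lambda'$ as the reference measure $\lambda$, and let $q'$ be the density of $N'$. Then $p(x|y)=q'(T_y^{-1}x)$, so $X$ has a $\lambda$-density. Also $p(X|Y)=q'(N')$ is independent of $Y$. This contradicts Theorem 2(a). □

### E. Proof of Theorem 3

Since $K$ is ancestral, $X_K$ follows the model restricted to $K$. Suppose $j$ has no child in $K$. Then $p(X_j|X_{K\setminus j})$ is a function of $N_j$, or of $X_j$ if $j$ is a root. In either case it is independent of $X_{K\setminus j}$.

Now suppose $j$ has a child in $K$. Let $c$ be its last child in a topological order of $K$. Let $Y$ be the coordinate of $X_c$ supplied by (E1) or (E2), with mechanism $f$ and noise density $q$. Write $X=X_j$, and let $Z$ collect all remaining coordinates of $X_K$. The density factors as

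$$p(x,y,z)=w(x,z)\,q(y-f(x,z))\,h(y,z).$$

Here $w$ contains the factors of $j$, of its other children, and of the other coordinates of $c$. By the choice of $c$, none of these involves $y$. The function $h$ contains the remaining factors, none of which involves $x$.

Integrating $w$ over the coordinates whose factors it contains, in reverse topological order, gives one. So for almost every value $z$ of $Z$, the function $w(\cdot,z)$ normalizes to a density $\pi_z$. Then $p(x|y,z)$ is the backward conditional of the bivariate model with cause density $\pi_z$, mechanism $f(\cdot,z)$ and noise density $q$.

All noise densities are positive. Hence the law of $Y$ given $Z=z$ and the law of the effect in this bivariate model are both equivalent to Lebesgue measure. If $V(X|Y,Z)=0$, Fubini's theorem now shows that the bivariate backward score vanishes for almost every $z$.

Under (E1), Theorem 2(a) makes $f(\cdot,z)$ constant $\pi_z$-almost surely. The law of $X_K$ is equivalent to the product of the root laws and Lebesgue measure on the other nodes. The law with density $\pi_z$ is equivalent to the $j$-th factor of this product. So $f$ is almost surely a function of the other parents, contrary to (E1).

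Under (E2), $\pi_z$ is positive and continuous. By Theorem 1(b), $f(\cdot,z)$ is affine, possibly constant, for Lebesgue-almost every $z$. By continuity it is affine for every $z$, contrary to (E2). □

### F. Proof of Theorem 4

Put $m(a)=\int p(a,b)\,db$ and $G_\tau(a)=\int p(a,b)^{1+i\tau}db$. Then $\psi_\tau=G_\tau/m^{1+i\tau}$, so

$$V_p(B|A)=\int V_\tau(m,G_\tau)\,\gamma(d\tau).$$

By (16) and (17), its Lipschitz constant is at most

$$\int\big(4\sqrt{1+\tau^2}+1+2|\tau|\big)\gamma(d\tau)\le4\sqrt2+3<9.$$

This proves (6).

If the graph has no edges, every order is causal. Otherwise let $\Delta$ be the smallest score $V(X_j|X_{K\setminus j})$ over ancestral sets $K$ and nodes $j\in K$ with a child in $K$. Theorem 3 gives $\Delta>0$.

Marginalization does not increase $L^1$ distance. So when $\|\hat p-p\|_1<\Delta/18$, the estimated score is below $\Delta/2$ at every sink of an ancestral set and above $\Delta/2$ at its other nodes. Removing a sink leaves an ancestral set. By induction, Algorithm 1 removes a sink at every step. □
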